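# LONG HORIZON LIMITS OF BILEVEL DYNAMIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems in which the leader chooses a vector and the follower solves an optimal control problem over a long horizon. The follower's problem is smooth, autonomous, undiscounted, fully actuated, and posed on a torus. Its cost is strictly convex in the control but not in the state. The leader's cost depends on time averages. In general, neither the steady state model nor its convexification gives the limit of the leader's optimal value. A follower with finitely many optimal regimes can be made to divide his time among several of them only if they form a *tight itinerary*, a finite condition on transition costs. For nondegenerate steady states whose costs the leader can vary independently, and under a regularity condition that is generic at a given decision, tightness is also sufficient. This identifies the limit value whenever the resulting limit problem has a regular solution. With periodic regimes the limit need not exist. On an open set of smooth problems with two state variables and one leader variable, the optimal value fails to converge whenever the ratio of two periods is irrational.

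## 1. Introduction

Consider a leader who announces a vector $z$ in a compact set $Z\subset\mathbb R^n$, and a follower who responds by solving

$$P_2(z,T)\qquad \min\int_0^T G(x,z,u)\,dt+g(x(T))\quad\text{s.t.}\quad \dot x=u,\ \ x(0)=x_0,\ \ x(T)\in C_1 .$$

The leader cares about a vector of averages $y=\frac1T\int_0^T F(x,z,u)\,dt$. Let $\mathcal F_T$ be the set of pairs $(z,y)$ produced by some $z\in Z$ and some solution of $P_2(z,T)$. The leader solves

$$P_1(T)\qquad W_T=\min\{f(z,y):(z,y)\in\mathcal F_T\}.$$

We also consider the pessimistic value $W_T^+=\inf_z\max\{f(z,y):(z,y)\in\mathcal F_T\}$.

Since $y$ is the final value of an added state variable, $P_1(T)$ is a bilevel dynamic optimization problem in the sense of Ye [19]. For instance, $z$ may be a list of tax rates, $y$ an average catch or emission, and $f$ a social cost that includes a damage function.

Necessary conditions for a fixed horizon were given in [19], [20]; see [14] for later work. The application in [19], a fishery model of Clarke and Munro [7], is solved through its steady state equations. This raises the question of what replaces the steady state computation when the follower's problem is nonconvex.

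There are two natural candidates. The *steady state model* assigns to the follower a best steady state, as turnpike theory suggests [15], [17]. The *convexified model* allows any optimal occupation measure, as in the linear programming approach [12]. The two differ at decisions for which several regimes are equally good. The leader can choose such a decision on purpose, so these ties cannot be dismissed as exceptional.

Our aim is to find out what happens at ties. There are three main results.

1. If the follower has finitely many optimal regimes, every limit of his responses mixes regimes along a tight itinerary (Theorem 3.1). Tightness is decided by transition costs, which both models discard.
2. Suppose the regimes are nondegenerate steady states whose costs the leader can vary independently. Then she can force any proportions along a regular tight itinerary (Theorem 4.1). This gives a third model, whose value is $\lim W_T$ if it has a regular solution (Theorem 4.4). Its value can lie strictly between those of the other two.
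3. If two nested hyperbolic cycles in dimension two are tied, transversally connected, and have incommensurable periods, then every proper mixture is approached along some horizons and missed along others (Theorem 5.1, for $n=1$). As a result, $W_T$ diverges for generic data in an open set.

The instability of bilevel values under perturbation is well known [1], [16]. Here the data are fixed and only the horizon changes.

Several ideas are borrowed. Regimes and transition costs come from weak KAM theory [10]. Carr, Gurtin, and Slemrod [6] found, in a model of phase transitions, that the position of an interface corresponds to an exponentially small change of a multiplier. Lemma 4.2 adapts the analysis of passages near a Hamiltonian saddle in [18], [4], [5]. Section 5 uses the classical fact that minimizing curves do not cross. We know of no earlier version of the three results above.

The standing assumptions are as follows.

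**(A1)** The state space $M$ is a flat $d$-dimensional torus and $u\in\mathbb R^d$. The set $C_1\subset M$ is nonempty and closed, $f$ and $g$ are continuous, and $F$ is smooth.

**(A2)** $G$ is smooth, $G_{uu}$ is positive definite, and $G/|u|\to\infty$ as $|u|\to\infty$, uniformly on $M\times Z$.

The torus serves to keep trajectories bounded. Dynamics $\dot x=a(x,z)+B(x,z)u$ with invertible $B$ reduce to the form above. We do not treat control constraints or discounting, so the linear fishery model of [19] is a motivation and not a special case.

Section 2 collects background material. Section 3 proves the necessary condition, and Section 4 proves its converse and derives the limit problem. Section 5 treats periodic regimes. Section 6 gives two examples.

## 2. Ergodic control background

Let $H(x,z,p)=\max_u\{p\cdot u-G(x,z,u)\}$. An *extremal* is a solution of the Euler–Lagrange equation. We identify it with the corresponding orbit of $H$, and call the constant value of $H$ its *energy*. Solutions of $P_2(z,T)$ exist, are extremals, and have uniformly bounded speed for $T\ge1$ [10].

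Let $c(z)$ be the infimum of the mean of $G(\cdot,z,\cdot)$ over closed curves. An invariant probability measure with mean cost $c(z)$ is called *minimizing*. We use the following dissipativity assumption at a point $z$.

**(A3)** There are $S\in C^1(M)$ and disjoint nonempty compact sets $\Gamma_1,\dots,\Gamma_m$, called *regimes*, with the following properties. The function
$$\ell(x,u)=G(x,z,u)-c(z)-\nabla S(x)\cdot u$$
is nonnegative, and is positive when $x\notin\Gamma=\bigcup_i\Gamma_i$. The least $\ell$-cost of joining two points of the same regime in time $t$ tends to zero uniformly as $t\to\infty$.

The *Aubry set* is a nonempty compact invariant set of energy $-c(z)$. An invariant probability measure is minimizing exactly when it is supported there. The projection of the Aubry set is partitioned into *static classes*, each carrying a minimizing measure [10], [8].

**PROPOSITION 2.1.**

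(a) ([9], [11]) *(A3) holds if and only if there are finitely many static classes. The regimes are then these classes.*

(b) ([3]) *Let $G$ be affine in $z$ and $Z$ convex. For a residual set of $\theta\in C^\infty(M)$, the cost $G+\theta$ satisfies (A3), with $m\le n+1$, at every $z\in Z$.*

(c) ([2]) *Under (A3), the Aubry set is upper semicontinuous with respect to $z$ and to smooth perturbations of $G$ supported in a fixed compact set.*

Assume (A3). Let $D(a,b)$ be the infimum of $\int\ell$ over curves of any duration from $a$ to $b$. It is continuous, satisfies the triangle inequality, and vanishes within each regime. For a sequence of indices $I=(i_1,\dots,i_k)$, put

$$K(I)=D(x_0,\Gamma_{i_1})+\sum_{l<k}D(\Gamma_{i_l},\Gamma_{i_{l+1}})+\min_{b\in C_1}\{D(\Gamma_{i_k},b)+g(b)+S(b)\}.$$

Deleting an index cannot increase $K$. A sequence $I$ of distinct indices is a **tight itinerary** if

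$$K(I)=K(i)\qquad\text{for every } i\in I .$$

In words, a follower who must visit one of these regimes can visit all of them at no extra cost. An itinerary with one entry is always tight.

Let $A_i(z)$ be the set of means of $F(\cdot,z,\cdot)$ under minimizing measures over $\Gamma_i$, and define

$$\mathcal L(z)=\bigcup_{I\text{ tight}}\operatorname{co}\bigcup_{i\in I}A_i(z).$$

A *route* is a finite sequence of extremals $X_0,\dots,X_Q$, $Q\ge1$, of finite $\ell$-cost, such that:

- $X_0$ is defined on $[0,\infty)$ and starts at $x_0$, while $X_Q$ is defined on $(-\infty,0]$ and ends in $C_1$;
- the other pieces are defined on $\mathbb R$ and have positive cost;
- for $1\le l\le Q$, one regime $\Gamma_{j_l}$ is approached by $X_{l-1}$ as $t\to+\infty$ and by $X_l$ as $t\to-\infty$.

Its cost is $\sum_l\int\ell(X_l,\dot X_l)+(g+S)(X_Q(0))$, which is at least $K(j_1,\dots,j_Q)$. The route is *minimal for $i$* if it visits $\Gamma_i$ and costs $K(i)$. It then visits $\Gamma_i$ exactly once, and its parts before and after this visit have the least possible costs.

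## 3. Necessary conditions for inducibility

**THEOREM 3.1.** *Assume (A3) at $z$. If $T_\nu\to\infty$, $(z_\nu,y_\nu)\in\mathcal F_{T_\nu}$, and $(z_\nu,y_\nu)\to(z,y)$, then $y\in\mathcal L(z)$.*

No rate is assumed for $z_\nu\to z$. We first fix notation and prove two lemmas.

Let $x_\nu$ solve $P_2(z_\nu,T_\nu)$, and put $\ell_\nu=G(\cdot,z_\nu,\cdot)-c(z)-\nabla S\cdot u$. Up to a constant, the follower minimizes $\int\ell_\nu+(g+S)(x(T_\nu))$. Call the minimum $V_\nu$. The arguments of this section are unchanged if we add to $\ell_\nu$ smooth functions $\theta_\nu\to0$ supported in a fixed compact set.

We have $\inf\ell_\nu\to0$. For each $r>0$ there is $b(r)>0$ such that, for large $\nu$,

$$\ell,\ \ell_\nu\ge b(r)(1+|u|)\qquad\text{when }\operatorname{dist}(x,\Gamma)\ge r. \tag{1}$$

Fix a small $r_0$ such that the closed $2r_0$-neighborhoods $N_i$ of the regimes are disjoint. Let $c^i_\nu$ be the infimum of the mean of $\ell_\nu$ over closed curves in $N_i$. By (1), a curve of small $\ell$-cost that starts on $\Gamma_i$ remains in $N_i$. Hence (A3) gives $c_\nu^i\to0$.

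**LEMMA 3.2.**

(a) *There is a constant $C$, and for each $\varepsilon>0$ there is $r>0$, such that the following holds for large $\nu$. A curve in $N_i$ of duration $\tau$ has $\ell_\nu$-cost at least $c^i_\nu\tau-C$. If both its ends are within $r$ of $\Gamma_i$, its cost is at least $c^i_\nu\tau-\varepsilon$.*

(b) *For every $i$, $V_\nu\le c^i_\nu T_\nu+K(i)+o(1)$.*

*Proof.* By (A3) there are $r$ and $L$ such that, for large $\nu$, any two points within $r$ of $\Gamma_i$ can be joined inside $N_i$, in time exactly $L$, at $\ell_\nu$-cost at most $\varepsilon/2$. To do so, use unit speed segments to and from $\Gamma_i$ and an $\ell$-minimizer in between. The same construction joins any two points of $N_i$ at bounded cost. Closing the given curve in this way proves (a), since $c_\nu^iL\to0$.

For (b), fix Lipschitz curves from $x_0$ to $\Gamma_i$ and from $\Gamma_i$ to $C_1$ that realize $K(i)$ within $\varepsilon$. Let $L'$ be their total duration, and put $\tau=T_\nu-L'-2L$. Take a periodic curve $\gamma$ in $N_i$ with mean cost at most $c^i_\nu+T_\nu^{-2}$. By (1), it spends a fraction $o(1)$ of its time farther than $r$ from $\Gamma_i$.

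Let $t$ be uniformly distributed over a period. The quantity
$$\int_t^{t+\tau}\ell_\nu(\gamma,\dot\gamma)-c^i_\nu\tau$$
has mean at most $1/T_\nu$ and is at least $-C$. With probability $1-o(1)$, both $\gamma(t)$ and $\gamma(t+\tau)$ are within $r$ of $\Gamma_i$. So the quantity is at most $o(1)$ for some such $t$. Joining this arc to the two fixed curves gives an admissible trajectory of cost at most $c^i_\nu T_\nu+K(i)+2\varepsilon+o(1)$. ∎

**LEMMA 3.3.** *Along a subsequence there are times $0=t^0_\nu<\dots<t^Q_\nu=T_\nu$ and a route $X_0,\dots,X_Q$, of cost $\Sigma$, with the following properties. Here $\tau^l_\nu=t^l_\nu-t^{l-1}_\nu$.*

(a) *$x_\nu(t_\nu^l+\cdot)\to X_l$ locally in $C^1$, $\tau^l_\nu\to\infty$, and $\tau^l_\nu/T_\nu$ has a limit $s^l$.*

(b) *$V_\nu\ge\sum_l c_\nu^{j_l}\tau^l_\nu+\Sigma-o(1)$.*

(c) *The route is minimal for $j_l$ whenever $s^l>0$.*

(d) *For each $\varepsilon>0$ there is $L$ such that, for large $\nu$, we have $x_\nu\in N_{j_l}$ and $\ell(x_\nu,\dot x_\nu)\le\varepsilon$ on $[t_\nu^{l-1}+L,\,t^l_\nu-L]$.*

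*Proof.* Put $\beta=b(r_0/2)r_0/2$, and take $r<r_0/2$ from Lemma 3.2(a) for $\varepsilon=\beta/4$. An *excursion* is a component of $\{t:\operatorname{dist}(x_\nu(t),\Gamma)>r\}$ on which the distance somewhere exceeds $r_0$. Each excursion has $\ell$-cost at least $\beta$. On each complementary interval the trajectory lies in a single $N_i$, and its ends are within $r$ of $\Gamma_i$, except possibly at times $0$ and $T_\nu$.

Let $c_\nu=\min_ic^i_\nu$. For large $\nu$ we have $\ell_\nu-c_\nu\ge\ell/2$ along the excursions. If there are $e$ excursions, Lemma 3.2 gives
$$O(1)\ \ge\ \int_0^{T_\nu}(\ell_\nu-c_\nu)\ \ge\ \frac12\int_{\rm exc}\ell-\frac{e\beta}4-2C\ \ge\ \frac14\int_{\rm exc}\ell-2C .$$
So the excursions are bounded in number and, by (1), in length.

Mark $0$, $T_\nu$, and one time in each excursion at which the distance exceeds $r_0$. Along a subsequence, the marked times form clusters of bounded diameter whose mutual distances diverge. Keep one time from each cluster, including $0$ and $T_\nu$. A further subsequence gives (a). It also gives indices $j_l$ such that $x_\nu\in N_{j_l}$ on $[t_\nu^{l-1}+L,t_\nu^l-L]$ for large fixed $L$.

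Apply Lemma 3.2(a) on these intervals:
$$V_\nu\ge\sum_lc^{j_l}_\nu\tau^l_\nu+\sum_l\int_{|t|\le L}\ell(X_l,\dot X_l)+(g+S)(X_Q(0))-QC-o(1). \tag{2}$$
Average Lemma 3.2(b) with the weights $\tau^l_\nu/T_\nu$:
$$V_\nu\le\sum_lc^{j_l}_\nu\tau^l_\nu+\sum_ls^lK(j_l)+o(1). \tag{3}$$
Comparing (2) and (3) shows that every $X_l$ has finite cost. Its infinite ends therefore approach the regimes, and we have a route. For large $L$ we may now replace $C$ in (2) by an arbitrarily small number. This proves (b).

From (b) and (3) we get $\Sigma\le\sum_ls^lK(j_l)$. Since $\Sigma\ge K(j_l)$ for every $l$, equality holds and (c) follows.

Suppose (d) fails. Then $\ell(x_\nu,\dot x_\nu)>\varepsilon$ at times whose distance from all the $t^l_\nu$ diverges. Add these times to the list. The new limit piece has positive cost, and the sums in (3) do not change. The same argument then gives $\Sigma<\sum_ls^lK(j_l)$, a contradiction. ∎

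*Proof of Theorem 3.1.* Let $I$ list, in order, the indices $j_l$ with $s^l>0$. By Lemma 3.3(c) they are distinct, and $K(i)\le K(I)\le\Sigma=K(i)$ for $i\in I$. So $I$ is tight.

By (d), every limit of the normalized occupation measures on $[t^{l-1}_\nu,t^l_\nu]$ is an invariant measure over $\Gamma_{j_l}$ on which $\ell=0$. Such a measure is minimizing. Hence $y\in\sum_ls^lA_{j_l}(z)\subset\mathcal L(z)$. ∎

## 4. The limit problem

We now strengthen (A3) at $z$.

**(A4)** Each regime is a point $e_i$, and:

- $S$ is smooth near $e_i$, and $\ell$ vanishes at $(e_i,0)$ with positive definite Hessian;
- the vectors $G_z(e_i,z,0)$, $1\le i\le m$, are affinely independent;
- at $e_i$, the eigenvalues of the linearized Hamiltonian system with least positive real part $\lambda_i$ consist of one simple real eigenvalue or one simple conjugate pair.

The first condition makes the equilibrium hyperbolic, since a periodic solution of the linearized equation would have zero quadratic cost. An orbit converging to the equilibrium as $t\to\pm\infty$ is *leading* if its distance from the equilibrium in phase space is not $o(e^{-\lambda_i|t|})$.

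A tight itinerary $I$ with at least two entries is **regular** if every route that is minimal for some $i\in I$ visits all the $e_j$, $j\in I$, and arrives at and leaves each of them along leading orbits. Itineraries with one entry are regular by convention.

For $z'$ near $z$, let $e_i(z')$ be the minimizer of $G(\cdot,z',0)$ near $e_i$, and put $c_i(z')=G(e_i(z'),z',0)$. Then $\nabla c_i(z)=G_z(e_i,z,0)$.

**THEOREM 4.1.** *Assume (A3) and (A4) at $z\in\operatorname{int}Z$. Let $I$ be a regular tight itinerary, and let $s_i\ge0$, $i\in I$, have sum one. There are decisions $z_T\to z$ such that, uniformly over all solutions of $P_2(z_T,T)$, the fraction of time spent in $N_i$ tends to $s_i$ and*
$$y\to\sum_{i\in I}s_iF(e_i,z,0).$$
*If all $s_i$ are positive, it suffices that $z_T\to z$ and that, for some numbers $c_T$,*
$$c_i(z_T)=c_T+e^{-\lambda_is_iT}\quad(i\in I),\qquad c_i(z_T)=c_T+T^{-1/2}\quad(i\notin I). \tag{4}$$

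The proof rests on a relation between the energy and the length of a stay.

**LEMMA 4.2.** *Assume (A4). In Lemma 3.3, suppose that $X_{l-1}$ and $X_l$ arrive at and leave $e_i$ along leading orbits. Suppose also that the broken curve they form realizes $D$ between its points. Then the eigenvalue with real part $\lambda_i$ is real, and the energy $E_\nu$ of $x_\nu$ satisfies*
$$E_\nu+c_i(z_\nu)=\exp\bigl(-(\lambda_i+o(1))\tau^l_\nu\bigr). \tag{5}$$

*Proof.* Write $\lambda=\lambda_i$ and take $e_i=0$. The function $\hat G=G-c(z)-G_u(0,z,0)\cdot u$ vanishes with its gradient at $(0,0)$. Locally it differs from $\ell$ by a total derivative.

Let $a(t)$, $t\ge0$, and $b(t)$, $t\le0$, be tails of the two pieces that lie close to $0$. Let $p_a,p_b$ be their momenta for $\hat G$, and let $B$ be the linearized Hamiltonian matrix. Then
$$(a,p_a)(t)=e^{tB}\alpha+o(e^{-\lambda t}),\qquad (b,p_b)(-t)=e^{-tB}\beta+o(e^{-\lambda t}).$$
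Here $\alpha$ and $\beta$ are nonzero and lie in the spectral subspaces with real parts $-\lambda$ and $\lambda$. The form $\Omega((x,p),(x',p'))=p\cdot x'-p'\cdot x$ is invariant under $e^{tB}$ and pairs these subspaces nondegenerately.

*Step 1. The sign.* Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Join $a(0)$ to $b(0)$ by
$$x(t)=\chi(\tau-t)a(t)+\chi(t)b(t-\tau),\qquad 0\le t\le\tau .$$
On $[0,\tau/2]$ write $x=a+v$. Regarding each curve as a pair of position and velocity, we have
$$\hat G(a+v)=\hat G(a)+\hat G'(a)v+\hat G(v)+O\bigl(|v|^2(|a|+|v|)\bigr).$$
The linear term integrates to $p_a(\tau/2)\cdot b(-\tau/2)$. The next term integrates to the cost of $b$ on $(-\infty,-\tau/2]$, up to $O(e^{-2\lambda\tau})$. The remainder contributes $O(e^{-3\lambda\tau/2})$.

Treat the second half in the same way. The cost of $x$ minus the cost of the broken curve is then
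$$\Omega(e^{\tau B}\alpha,\beta)+o(e^{-\lambda\tau}),$$
and this must be nonnegative. For a nonreal pair, $e^{\lambda\tau}\Omega(e^{\tau B}\alpha,\beta)$ would be a nonzero sinusoid. So the eigenvalue is real and $\Omega(\alpha,\beta)>0$.

*Step 2. The midpoint of the stay.* Shift time so that $x_\nu\to a$ and $x_\nu(\tau+\cdot)\to b$, where $\tau=\tau^l_\nu+O(1)$. By Lemma 3.3(d), the orbit remains near the equilibrium on $[0,\tau]$.

Use coordinates $(\xi,\eta)$, smooth in the parameter and tangent to the spectral splitting, in which the local stable and unstable manifolds are the axes. Hyperbolicity gives $|\xi(t)|+|\eta(t)|\le Ce^{-\lambda t/2}$ on $[0,\tau/2]$. On this interval, therefore,
$$\dot\xi=(B^s_\nu+R_\nu(t))\xi,\qquad |R_\nu(t)|\le Ce^{-\lambda t/2},$$
where $B_\nu^s$ is the stable block at $z_\nu$.

Let $\lambda_\nu\to\lambda$ be the continued eigenvalue. Put $\zeta=e^{\lambda_\nu t}\xi$ and $P_\nu(t)=e^{t(B^s_\nu+\lambda_\nu)}$. Then
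$$\zeta(t)=P_\nu(t)\zeta(0)+\int_0^tP_\nu(t-s)R_\nu(s)\zeta(s)\,ds .$$
The matrices $P_\nu(t)$ are bounded, and they converge to the spectral projection as $t,\nu\to\infty$. Gronwall's inequality bounds $\zeta$. Dominated convergence, and the same formula for the orbit $a$, give $\zeta(\tau/2)\to\alpha$.

The same argument in reversed time applies to $\eta$. So the displacement from the equilibrium at time $\tau/2$ is
$$e^{-\lambda_\nu\tau/2}(\alpha+\beta+o(1)).$$

The equilibrium has energy $-c_i(z_\nu)$, and $H''(Y,Y')=-\Omega(BY,Y')$. Expanding $H$ at the midpoint gives
$$E_\nu+c_i(z_\nu)=(\lambda\,\Omega(\alpha,\beta)+o(1))\,e^{-\lambda_\nu\tau},$$
which implies (5). ∎

*Proof of Theorem 4.1.* By a diagonal argument we may assume that all $s_i$ are positive. By (A4), the map $z'\mapsto(c_i(z')-c_1(z'))_{i\ge2}$ is a submersion at $z$. So (4) has solutions $z_T\to z$. Take any $T_\nu\to\infty$ and any optimal responses to $z_\nu=z_{T_\nu}$, and apply Lemma 3.3.

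We first identify $c_\nu^i$. Subtract from $\ell_\nu$ the linear function of $u$ that makes $(e_i(z_\nu),0)$ a critical point. By (A4), this point is then the minimizer on $N_i\times\mathbb R^d$ for large $\nu$. The subtracted term integrates to zero over closed curves in $N_i$. Hence $c^i_\nu=c_i(z_\nu)-c(z)$.

Now compare Lemma 3.3(b) with Lemma 3.2(b) for an index in $I$. By (4),
$$T_\nu^{-1/2}\sum_{j_l\notin I}\tau_\nu^l=O(1).$$
Thus some $i\in I$ receives a positive limiting fraction of the time, and the route is minimal for $i$. By regularity it visits all of $I$. Its cost is $K(I)$, so it is minimal for each index in $I$ and visits each exactly once. The corresponding durations $\tau_i$ satisfy $\sum_{i\in I}\tau_i=T_\nu-o(T_\nu)$. This settles the case of one entry.

If $I$ has several entries, each $e_i$ is interior either to the cheapest path from $x_0$ to the last entry, or to the cheapest path from the first entry to the target. So Lemma 4.2 applies and gives
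$$(E_\nu+c_{T_\nu})+e^{-\lambda_is_iT_\nu}=e^{-(\lambda_i+o(1))\tau_i},\qquad i\in I .$$
The first term does not depend on $i$. If it is nonnegative, then $\tau_i\le(s_i+o(1))T_\nu$ for all $i$. If it is negative, the reverse inequalities hold for all $i$. Since $\sum s_i=1$, in either case $\tau_i/T_\nu\to s_i$. The convergence of $y$ follows from Lemma 3.3(d). ∎

At a given decision, regularity is generic.

**PROPOSITION 4.3.** *Assume (A3) and (A4) at $z$, with $x_0\notin\Gamma$ and $C_1\cap\Gamma=\emptyset$. For small $\rho$ and large $R$, let $\mathcal P$ be the space of smooth functions $\theta(x,u)$ supported in $\{\operatorname{dist}(x,\Gamma)\ge\rho,\ |u|\le R\}$. For $\theta$ in a residual subset of a neighborhood of zero in $\mathcal P$, every tight itinerary of $G+\theta$ at $z$ is regular.*

*Proof.* Small perturbations in $\mathcal P$ preserve (A2)–(A4), with the same $S$ and $e_i$. Call $x_0$, the $e_i$, and the target *nodes*. A *shortest path* between two nodes, at least one of them a steady state, is a chain of extremals, as in a route, that realizes the corresponding term of $K$.

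Shortest paths exist, by Lemmas 3.2 and 3.3 with $z_\nu=z$ and these end conditions. Their pieces have energy $-c(z)$. By (1), the number of pieces and the time spent outside any neighborhood of $\Gamma$ are bounded. Hence, when $\theta_\nu\to\theta$, shortest paths converge along a subsequence, as in Lemma 3.3, to a shortest path.

The least cost between two nodes is continuous and concave in $\theta$, and integration along any shortest path is a supergradient. As in [13], the supergradient is unique on a residual set. For such $\theta$, shortest paths with the same ends have the same trace in phase space outside the $\rho$-neighborhood of $\Gamma$. They therefore visit the same steady states along the same orbits.

If $I$ is tight, joining shortest paths along $I$ gives a route that is minimal for each $i\in I$. By the uniqueness just shown, every route that is minimal for some $i\in I$ visits all of $I$.

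It remains to make the arrivals leading; departures are treated by reversing time. The local stable manifold of $e_j$ is a graph over $x$, since a decaying linearized solution starting at $x=0$ has zero quadratic cost. Its nonleading orbits form a closed submanifold of positive codimension. By the compactness above, the set of $\theta$ for which all shortest paths from $x_0$ to $e_j$ arrive along leading orbits is open.

To show that it is dense, start with a $\theta$ in the residual set. Shortest paths to $e_j$ from nearby points lie in the local stable manifold. So $h=D(\cdot,e_j)$ is smooth on a sublevel set $\{h<\varepsilon\}$, which contains the ball of radius $2\rho$ if $\rho$ is small. On this set $\hat\ell=\ell+\theta+\nabla h\cdot u$ is nonnegative, and it vanishes exactly when $u=X(x)$, the vector field of the stable manifold.

Replace $\hat\ell(x,u)$ by $\hat\ell(x,u-Y(x))$, cutting off the change for large $|u|$. Here $Y$ is a small vector field supported in $\{h<\varepsilon\}$ outside the ball of radius $\rho$. The function $h$ does not change. Shortest paths enter $\{h<\varepsilon\}$ at the same point as before and then follow $X+Y$. A suitable $Y$ moves them off the nonleading submanifold.

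Intersecting these finitely many open dense sets with the residual set completes the proof. ∎

Consider now the limit problem
$$P_\infty\qquad W_\infty=\inf\{f(z,y):z\in Z,\ y\in\mathcal L(z)\}.$$
Call a feasible pair $(z,y)$ *regular* if $\mathcal L(z)$ is a single point, or if $z$ and $y=\sum s_iF(e_i,z,0)$ are as in Theorem 4.1.

**THEOREM 4.4.** *Assume (A3) at every $z\in Z$. Then $\liminf W_T\ge W_\infty$. If $P_\infty$ has a regular solution, or a minimizing sequence of regular pairs, then*
$$\lim_{T\to\infty}W_T=\lim_{T\to\infty}W_T^+=W_\infty .$$

*Proof.* The sets $\mathcal F_T$ are uniformly bounded, so Theorem 3.1 gives the lower bound. For a regular pair $(z,y)$ there are decisions $z_T\to z$ all of whose responses have averages tending to $y$. Indeed, take $z_T=z$ if $\mathcal L(z)$ is a point, and use Theorem 4.1 otherwise. Hence $\limsup W_T^+\le f(z,y)$. ∎

*Remark 4.1.* Suppose that all regimes are steady states and that $f$ is concave in $y$, as it is for an integral cost. Then itineraries with one entry suffice, and $P_\infty$ has the value of the steady state model. Mixtures matter when $f$ is not concave, for instance with a strictly convex damage function.

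*Remark 4.2.* By (5), a mixture of $e_i$ and $e_j$ along a regular itinerary requires $|c_i(z_T)-c_j(z_T)|$ to be exponentially small in $T$. So exponential precision, as in (4), cannot be avoided. Moreover, for the generic data of Proposition 4.3, a steady state with nonreal leading eigenvalues is never mixed with another one.

## 5. Periodic regimes

Let $d=2$, $n=1$, $0\in\operatorname{int}Z$, and $C_1=\{x_1\}$. Let $F$ be scalar. In place of (A4), we assume the following at $z=0$.

**(A5)** (A3) holds with two regimes, and:

- they are simple closed curves traced by periodic extremals of zero $\ell$-cost, with periods $P_1,P_2$, that are hyperbolic in their energy level;
- they bound nested discs, with $x_0$ inside the inner curve $\Gamma_1$ and $x_1$ outside the outer curve $\Gamma_2$;
- the means of $G_z$ on the two cycles differ, and so do the means $F_1,F_2$ of $F$;
- up to time shifts there is only one minimal route, and its pieces are transversal.

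We explain the last condition. A curve that minimizes cost with free duration cannot cross a cycle of zero cost, since inserting one turn would give a minimizer with a corner. So a route that is minimal for either regime has exactly three pieces, $x_0\to\Gamma_1\to\Gamma_2\to x_1$.

The middle piece lies in the unstable manifold of the first cycle and the stable manifold of the second. For the outer pieces, one of these manifolds is replaced by the surface of orbits through $x_0$ or $x_1$. Transversality refers to these pairs of surfaces within the energy level.

**THEOREM 5.1.** *Assume (A5), and let $P_1/P_2$ be irrational. For every $y$ strictly between $F_1$ and $F_2$,*
$$\liminf_{T\to\infty}\operatorname{dist}((0,y),\mathcal F_T)=0<\limsup_{T\to\infty}\operatorname{dist}((0,y),\mathcal F_T). \tag{6}$$
*After any sufficiently small smooth perturbation of $G$ with support in a fixed compact set, the two cycles are tied at a unique decision near $0$. The conclusion holds at that decision whenever the new ratio of periods is irrational.*

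*Proof.* Normalize $c(0)=0$. For $(E,z)$ near $(0,0)$, the cycles continue to periodic orbits of energy $E$. Let $\sigma_i(E,z)$ be the integral of $G+E$ over one period. By the first variation formula, $\partial_E\sigma_i$ is the period and $\partial_z\sigma_i$ is the integral of $G_z$. So, by (A5), $\sigma=(\sigma_1,\sigma_2)$ can replace $(E,z)$ as local coordinates. Write $P(\sigma)$ for the vector of periods and $P=P(0)$.

Define $c_i(z)$ by $\sigma_i(-c_i(z),z)=0$. Then $c_1-c_2$ has a simple zero at $0$. By Proposition 2.1(c) and hyperbolicity, the Aubry set for small $z$ consists of those continued cycles for which $c_i(z)$ is least.

*Step 1. Every mixture is approached along some horizons.* Fix a small $\rho>0$. For $|z|<\rho$ put $E(z)=-c(z)+\rho^2-z^2$, and minimize $\int(G+E(z))$ over curves of any duration from $x_0$ to $x_1$. Since $E(z)+c(z)>0$, minimizers exist, have locally bounded duration, and depend upper semicontinuously on $z$. Each has energy $E(z)$ and solves $P_2(z,T)$ for its own duration $T$.

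As $z\to\pm\rho$, the durations diverge. Otherwise a limit would be a minimizer that crosses a cycle of zero cost. The costs remain bounded above, so the occupation measures converge to the minimizing cycle at $\pm\rho$. For small $\rho$, the average of $F$ thus exceeds $y$ near one end of $(-\rho,\rho)$ and is less than $y$ near the other. By connectedness, some $z$ has two minimizers $x,x'$, possibly equal, with averages at least $y$ and at most $y$.

Now let $\rho\to0$. The durations $T,T'$ diverge for the same reason, and Lemma 3.3 applies to both curves. Distinct minimizers cannot meet at an interior point, since splicing them would create a corner.

Fix a thin annulus around $\Gamma_i$. The long stay of each curve near $\Gamma_i$ belongs to an arc that crosses this annulus from its inner boundary to its outer boundary. The winding numbers of two disjoint such arcs differ by at most one. By Lemma 3.3(d), a stay of length $\tau_i$ makes $(1+o(1))\tau_i/P_i$ turns. Hence $\tau_i-\tau_i'=o(T+T')$ for $i=1,2$. The two averages therefore differ by $o(1)$, and both tend to $y$. This proves the first half of (6).

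In Steps 2 and 3 we consider optimal responses with $z\to0$ and $T\to\infty$ that spend a positive limiting fraction of time near each cycle. They converge to the route of (A5), so their energies $E$ tend to zero. Put $\sigma=\sigma(E,z)$. The constants $C$ and $a>0$ may depend on the sequence.

*Step 2. The horizon as a sum of periods.* Take a small cross-section of the $i$th cycle. Its return map $\Pi_\sigma$ and return time depend smoothly on $\sigma$. Let $Y_0,\dots,Y_k$, $k=k_i$, be the successive crossings of the response during its stay. Index them so that $Y_0$ tends to a fixed crossing $Y_0^s$ of the incoming piece, and $Y_k$ to a fixed crossing $Y_0^u$ of the outgoing piece. The number $k$ is comparable to $T$.

We use the standard estimate near a hyperbolic fixed point. There is $\vartheta<1$ such that two sequences that remain near the point, and follow the map up to errors $\varepsilon$, satisfy
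$$|Y_h-Y_h'|\le C\bigl(\varepsilon+\vartheta^h|Y_0-Y_0'|+\vartheta^{k-h}|Y_k-Y_k'|\bigr). \tag{7}$$

The points $Y_0$ and $Y_k$ are exponentially close to the local stable and unstable manifolds of $\Pi_\sigma$. These manifolds are within $O(|\sigma|)$ of those of $\Pi_0$. Put $\varepsilon=|\sigma|+e^{-aT}$. Transversality gives
$$|Y_0-Y^s_0|+|Y_k-Y^u_0|=O(\varepsilon)$$
at both cycles. The three transit times also differ from their limits by $O(\varepsilon)$.

By (7), the first half of the crossings lie within $O(\varepsilon)$ of those of the incoming piece. The second half lie within $O(\varepsilon)$ of those of the outgoing piece. Along these pieces the return times converge exponentially to $P_i$. Summing the return times, and likewise the integrals of $F$, we obtain
$$T=k_1P_1+k_2P_2+t_*+O(T\varepsilon), \tag{8}$$
$$\int_0^TF\,dt=k_1P_1F_1+k_2P_2F_2+O(1+T\varepsilon). \tag{9}$$
The number $t_*$ depends only on the route and the fixed crossings.

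*Step 3. Optimality forces $\sigma$ to be small.* By (7) for $\Pi_\sigma$, the response is within $O(e^{-aT})$ of the continued cycle during the middle half of each stay.

Let $v\in\mathbb Z^2$ with $|v_i|\le k_i/4$. Insert $v_i$ turns in the middle of the $i$th stay, or delete $-v_i$ turns if $v_i<0$, and close the small gaps over a unit of time. Up to exponentially small errors, the duration changes by $\Delta=v\cdot P(\sigma)$ and the integral of $G+E$ changes by $v\cdot\sigma$.

Rescale time uniformly to restore the duration $T$. The new curve has energy $E$ up to exponentially small errors, so the first variation of $\int(G+E)$ under rescaling is exponentially small. The second order term is $O(\Delta^2/T)$. Optimality, applied to $v$ and to $-v$, gives
$$|v\cdot\sigma|\le \frac CT\,\bigl(v\cdot P(\sigma)\bigr)^2+Ce^{-aT}. \tag{10}$$

Let $p_h/q_h$ be the convergents of $P_1/P_2$, with $q_0=1$, and put $v_h=(q_h,-p_h)$. Then
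$$|v_h|\le Cq_h,\qquad |v_h\cdot P|\le P_2/q_{h+1},\qquad \det(v_{h-1},v_h)=\pm1 .$$
Suppose $q_j=o(T)$, and let $1\le h\le j$. Cramer's rule, (10), and $|P(\sigma)-P|\le C|\sigma|$ give
$$|\sigma|\le C\bigl(q_h|v_{h-1}\cdot\sigma|+q_{h-1}|v_h\cdot\sigma|\bigr)\le\frac{C_*}T\Bigl(\frac1{q_h}+q_{h-1}q_h^2|\sigma|^2\Bigr). \tag{11}$$
Enlarging $C_*$, we also have $|\sigma|\le C_*/T$, by (10) for the unit vectors.

If $|\sigma|\le2C_*/(q_{h-1}T)$, the contribution of the last term in (11) is at most $2C_*^2(q_h/T)^2|\sigma|\le|\sigma|/2$. It follows that $|\sigma|\le2C_*/(q_hT)$. By induction $T|\sigma|=O(1/q_j)$, and (8) becomes
$$T=k_1P_1+k_2P_2+t_*+O(1/q_j). \tag{12}$$

*Step 4. Some horizons are missed.* Write $y=sF_1+(1-s)F_2$, and suppose that the second half of (6) fails. Then
$$\eta_j=\sup_{T\ge q_j}\operatorname{dist}((0,y),\mathcal F_T)\to0 .$$
Choose $\Lambda_j\to\infty$ so slowly that $\Lambda_j^3\eta_j+\Lambda_j^2/q_j\to0$. From the interval $[\Lambda_jq_j,\Lambda_jq_j+1]$, remove every $T$ for which there are integers $k_1,k_2$ with
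$$|k_1P_1-sT|\le\Lambda_j(\eta_jT+1),\qquad |T-t_*-k_1P_1-k_2P_2|\le\Lambda_j/q_j . \tag{13}$$
Only $O(\Lambda_j^2\eta_jq_j+\Lambda_j)$ pairs can occur. So the removed set has measure $O(\Lambda_j^3\eta_j+\Lambda_j^2/q_j)$, and for large $j$ some horizon $T_j$ remains.

Take a point of $\mathcal F_{T_j}$ within $\eta_j$ of $(0,y)$. Along a subsequence, Steps 2 and 3 apply to the corresponding responses. Then (9) and (12) imply (13) for large $j$. This contradiction proves (6).

*Step 5. Perturbations.* The cycles and the simple zero of $c_1-c_2$ persist. By Proposition 2.1, (A3) holds at the new tie, with the continued cycles as regimes.

We used the last condition of (A5) only to know that all limits of optimal responses form one transversal route. Apply Lemma 3.3 with perturbations $\theta_\nu\to0$. It shows that, for small perturbations, small $z$, and large $T$, every optimal response follows the three original pieces closely and remains near the cycles in between.

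For a fixed small perturbation, a limit route therefore consists of three connections close to the original ones. By transversality these are unique and again transversal. So Steps 1–4 apply. ∎

## 6. Two examples

*Example 6.1. Three different values.* Let $d=1$, $n=2$, $x_0=0$, and $C_1=\{3\}$. Let $U\ge0$ be smooth and vanish only at $e_1=1$, $e_2=2$, $e_3=4$, nondegenerately. Take the circle $M$ and the function $U$ so that traveling around the far side of $[0,4]$ is never cheapest. Let $F_i(x)$ equal $1$ near $e_i$ and $0$ near the other two points. Put
$$G=\tfrac12u^2+U(x)+z_1F_1(x)+z_2F_2(x),\qquad f(z,y)=\bigl|y-(\tfrac13,\tfrac13,\tfrac13)\bigr|^2,$$
with $F=(F_1,F_2,F_3)$ and $Z$ a small ball about $0$.

At $z=0$, (A3) and (A4) hold with $S=0$, and $D(a,b)=|\int_a^b\sqrt{2U}|$ on $[0,4]$. Hence
$$K(1)=K(2)=K(1,2)<K(3).$$
The itinerary $(1,2)$ is regular: every minimal route for $1$ or $2$ visits both points, and in one dimension every nonconstant orbit converging to an equilibrium is leading. For small $z$, the detour to $e_3$ still has positive cost, so $e_3$ belongs to no tight itinerary with a second entry.

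Theorem 4.4 gives $\lim W_T=1/6$. The steady state model predicts $2/3$, and the convexified model predicts $0$.

*Example 6.2. An open set without a limit value.* Let $M$ be a two-dimensional torus containing the disc $r=|x|\le4$. Take $|x_0|=1/2$ and $|x_1|=3$. Choose smooth radial functions $\omega,U,F$, constant near the origin and outside the disc, such that:

- $\omega>0$ for $r\le3$, and $\omega=0$ outside the disc;
- $U>0$ except for nondegenerate zeros at $r=1$ and $r=2$;
- $F=1$ near $r=1$, and $F=0$ near $r=2$.

Let $Z$ be a small interval about $0$, and put
$$G=\tfrac12|u-\omega x^\perp|^2+U+\psi(x)+zF,\qquad f(z,y)=(y-\tfrac12)^2 .$$
The function $\psi\ge0$, specified below, is supported in $1.2\le r\le1.8$.

At $z=0$, (A3) holds with $S=0$ and the two circles as regimes. Indeed, points of a circle can be joined in time $t$ at cost $O(1/t)$ by a slight change of speed. The periods are $2\pi/\omega(1)$ and $2\pi/\omega(2)$. Within the energy level the linearized radial equation is $\delta\ddot r=U''\delta r$, so both cycles are hyperbolic.

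Let $\Phi(r)=\int_0^r\sqrt{2U}$ and $X=\omega x^\perp+\nabla\Phi$. At $z=0$, in the punctured disc,
$$G=\tfrac12|u-X|^2+\psi+\nabla\Phi\cdot u .$$
Choose an orbit $X_1$ of $X$ between the circles. Let $\psi$ vanish on $X_1$, be positive on the rest of the circle $r=1.5$, and have nonzero Hessian where $X_1$ crosses that circle. The only minimal route then consists of $X_1$ and the orbits of $X$ through $x_0$ and $x_1$.

To check transversality, measure momentum from $\nabla\Phi$. The linearized equations along the route are
$$\dot w=X'w+\pi,\qquad \dot\pi=-X'^{\top}\pi+\psi''w,$$
so that
$$\frac d{dt}(\pi\cdot w)=|\pi|^2+\psi''(w,w).$$
Near the cycles, vectors tangent to the relevant stable and unstable manifolds have $\pi=0$. At $x_0$ or $x_1$, a vector tangent to the surface of orbits has $w=0$, after subtracting a multiple of the flow direction. A common tangent vector therefore satisfies $\pi\equiv0$ and $\psi''w\equiv0$. On each of the three pieces, this leaves only the flow direction. Thus (A5) holds.

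Now perturb $f$ and $F$ slightly. Perturb $G$ by a small smooth function supported in $\{|u|\le R\}$, with $R$ large and fixed. There is a unique tie $z_*\in Z$. By Theorem 3.1, limit points of $\mathcal F_T$ over other decisions have $y$ near $0$ or $1$. Over $z_*$ they lie in the segment between the two cycle averages.

The function $f(z_*,\cdot)$ has a unique minimizer $y_*$ in the interior of this segment. Its value there is smaller than the value of $f$ at any other limit point. If the ratio of periods is irrational, Theorem 5.1 gives
$$\liminf_{T\to\infty}W_T=f(z_*,y_*)<\limsup_{T\to\infty}W_T .$$

The ratio depends continuously on the data. Replacing $u$ by $(1+\varepsilon)u$ in $G$ near one cycle multiplies that period by $1+\varepsilon$ and preserves the tie. Irrationality therefore holds on a dense $G_\delta$ subset. Hence the leader's optimal value has no long horizon limit for generic data in this open set.
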